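# On the Shape of Optimal Ranking Functions under General Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bipartite ranking, the minimizer of a pairwise convex risk has a known closed form for losses with a special symmetry, such as the exponential loss and the binomial deviance. This paper determines its shape for a broad class of losses without that symmetry, smooth or not, when instances have many independent attributes. The answer is given by a Laplace transform of the loss. The minimum of this transform is also the best constant by which the Bayes ranking risk bounds the minimal convex risk over all distributions: $e$ for the hinge loss and $\pi$ for the deviance. We further show that the limiting cost of ties depends on the arithmetic of the singularities of the loss. The ranking error of the integer-valued RankSVM is asymptotically $\sinh 1$ times the Bayes error, while a piecewise linear loss with two incommensurable kinks attains the ratio 1. The limiting RankSVM and the number of its steps are computed for normal attributes.

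**Keywords:** Bipartite ranking, Choquet–Deny theorem, Convex loss, Large deviations, RankSVM, Ties

## 1 Introduction

A pairwise ranking method scores instances by a function $f$ that makes $E[l(f(X)-f(X'))]$ small, where $X$ is a positive instance, $X'$ is a negative instance and $l$ is convex. In classification, the population minimizer can be found one instance at a time. In ranking, the best score of an instance depends on the scores of all the others.

Uematsu and Lee (2017) identified a case in which this dependence disappears. If

$$l'(-s)/l'(s)=\exp(s/\alpha)\quad\text{for some }\alpha>0, \tag{1}$$

then the minimizer is $\alpha$ times the log likelihood ratio, up to a constant. For other smooth calibrated losses they showed that it increases with the likelihood ratio. Related results are due to Gao and Zhou (2015) and Menon and Williamson (2016). For the hinge loss, Uematsu and Lee showed that integer-valued functions suffice, and they computed the steps numerically in a normal example.

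These results give the order of the optimal scores. We ask about their values: *which* function of the likelihood ratio does a loss target when (1) fails? The function then depends on the distribution. We show that the dependence becomes explicit when the evidence comes from many independent attributes.

Let $M(\theta)=-\int l'(s)e^{\theta s}ds$. An instance between the two categories has a position $t\in(0,1)$, namely the exponential tilt under which its likelihood ratio is typical. Near such an instance, one unit of optimal score corresponds to $\kappa$ units of log likelihood ratio, where

$$M(t\kappa)=M((1-t)\kappa).$$

Condition (1) is exactly the case in which $\kappa$ does not depend on $t$. The optimal function is locally linear in the log likelihood ratio unless $l''$ is concentrated on a lattice. In the lattice case it can be a regular staircase, and we compute the resulting ranking error. Two further results hold for every distribution: an equation for the level sets of the minimizer, and a sharp bound on the minimal convex risk.

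Section 2 gives the setting and the equation for the level sets. Section 3 contains the main results, and Section 4 relates them to earlier work. Section 5 treats normal attributes, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Bipartite ranking

### 2.1 Basic setting

Let $X$ and $X'$ be independent, with positive densities $g_+$ and $g_-$ on $\mathcal X$. Put $\Lambda=\log(g_+/g_-)$ and

$$U(\lambda)=P(\Lambda(X)\le\lambda),\qquad V(\lambda)=P(\Lambda(X')>\lambda),$$

so that $dU=-e^{\lambda}dV$. For a ranking function $f$, write $D=f(X)-f(X')$ and

$$R_0(f)=P(D<0)+\tfrac12P(D=0),\qquad R_l(f)=E[l(D)].$$

Their infima over all measurable $f$ are $R_0^*=R_0(\Lambda)$ and $R_l^*$.

A *loss* means a convex, non-increasing function $l$ that tends to 0 at $+\infty$ and is differentiable at 0 with $l'(0)<0$. Its second derivative is a measure $\nu$ with $\nu(\{0\})=0$ and $\nu(0,\infty)>0$, and

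$$l(s)=\int(b-s)_+\,\nu(db).$$

Let $w(s)=\nu(s,\infty)$, the right derivative of $-l$. Define

$$\hat\nu(\theta)=\int e^{\theta b}\nu(db),\qquad M(\theta)=\int w(s)e^{\theta s}ds=\frac{\hat\nu(\theta)}{\theta},\qquad C_l=\inf_{\theta>0}M(\theta).$$

We call $l$ *regular* if it is of one of two types.

- **(A)** The support of $\nu$ has a largest point $m<\infty$, and $l(-s)=O(e^{\eta s})$ as $s\to\infty$ for every $\eta>0$. We set $\theta_{\max}=\infty$.
- **(B)** $\int(1+|b|)\nu(db)<\infty$, and for some $\theta_{\max}\in(0,\infty]$ the function $\hat\nu$ is finite on $(0,\theta_{\max})$ and tends to infinity at $\theta_{\max}$.

Type (A) includes the hinge loss, its powers and all losses with finitely many linear pieces. Type (B) includes the deviance with any margin, $\log(1+e^{\mu-s})$. For a regular loss, $M$ is strictly convex on $(0,\theta_{\max})$ and diverges at both ends. It therefore has a unique minimizer $\theta_*$.

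### 2.2 Optimal ranking function

For a given $f$, let

$$u(c)=P(f(X)\le c),\qquad v(c)=P(f(X')>c),$$
$$\bar u(c)=\int u(c+b)\nu(db),\qquad \bar v(c)=\int v(c-b)\nu(db).$$

The set $\{c: f(X)\le c+b,\ f(X')>c\}$ has length $(b-D)_+$. Hence

$$R_l(f)=\iint u(c+b)\,v(c)\,dc\,\nu(db). \tag{2}$$

**Lemma 1.** *If $l$ is of type (A) and $f$ minimizes $R_l$, then for all $c$ and all $s\ge0$,*

$$u(c)v(c)\le\{u(c+m)-u(c)\}\{v(c-m)-v(c)\}, \tag{3}$$
$$u(c+s)v(c)\ge4^{s/m-2}\,u(c)v(c+s). \tag{4}$$

*Proof.* Replace $f$ by $\min(f,c)+(f-c-\epsilon)_+$. This moves $D$ toward zero by the length $\ell$ of the part of $[c,c+\epsilon]$ lying between the two scores. If $D<0$, the loss falls by at least $w(0)\ell$. If $D>0$, it rises by at most $w(0)\ell\, I(D<m+\epsilon)$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives

$$u(c)v(c)\le P(f(X')\le c<f(X),\ D\le m),$$

which implies (3).

For (4), we may assume that $u(c)v(c+s)>0$ and $s\ge m$. Put $r(z)=u(z)/v(z-m)$. Since $(1+x)(1+y)\ge4\sqrt{xy}$ for $x,y\ge0$, (3) gives $r(z+m)\ge4r(z)$ on $[c,c+s]$. With $k=\lfloor s/m\rfloor$,

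$$u(c)/v(c)\le r(c+m)\le4^{1-k}r(c+km)\le4^{1-k}u(c+s)/v(c+s).\qquad\square$$

**Theorem 1.** *Let $l$ be regular. Then $R_l$ has a minimizer. For any minimizer $f$, the function*

$$a(c)=\log\{\bar u(c)/\bar v(c)\}\in[-\infty,\infty] \tag{5}$$

*is well defined, non-decreasing and right-continuous, with limits $\pm\infty$ at $\pm\infty$. For every $c$, up to null sets,*

$$\{\Lambda>a(c)\}\subseteq\{f>c\}\subseteq\{\Lambda\ge a(c)\}.$$

*Proof.* Since $l(D)\ge w(0)(-D)_+$, a suitably centered minimizing sequence is bounded in $L^1$ of the finite measure with density $\min(g_+,g_-)$. By the theorem of Komlós (1967), the Cesàro means of a subsequence converge almost everywhere to an integrable function. This limit is a minimizer by convexity and Fatou's lemma.

The functions $\bar u$ and $\bar v$ are finite. This is clear for type (B). For type (A), (4) shows that $v(c)$ and $u(-c)$ are $O(4^{-c/m})$ as $c\to\infty$. They are not both zero, because $\bar u+\bar v\ge w(0)(u+v)>0$. The stated properties of $a$ follow by monotonicity and dominated convergence.

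Fix $c$ and a measurable set $S$. Let $S_s=S$ for $s\in[c,c+\epsilon)$ and $S_s=\{f>s\}$ otherwise. Put $\tilde f=\min(f,c)+\epsilon I_S+(f-c-\epsilon)_+$. Then

$$\int I(x\notin S_{s+b})I(x'\in S_s)\,ds\ge\int\{I(x'\in S_s)-I(x\in S_{s+b})\}\,ds=b-\tilde f(x)+\tilde f(x').$$

Therefore $R_l(f)\le R_l(\tilde f)\le\iint P(X\notin S_{s+b})P(X'\in S_s)\,ds\,\nu(db)$. Subtracting (2) gives

$$0\le\int_c^{c+\epsilon}\big[\{P(X\notin S)-u(s)\}\bar v(s)+\{P(X'\in S)-v(s)\}\bar u(s)\big]ds+\epsilon\,\nu(-\epsilon,\epsilon).$$

Divide by $\epsilon$ and let $\epsilon\downarrow0$. It follows that $\{f>c\}$ minimizes $\int_S\{\bar u(c)g_--\bar v(c)g_+\}$ over $S$, which proves the inclusions. $\square$

We call $a$ the *threshold function* of $f$. If $\Lambda$ has a continuous distribution, then $u=U\circ a$ and $v=V\circ a$. Moreover, $f=F(\Lambda)$ almost everywhere, where $F(\lambda)=\inf\{c:a(c)\ge\lambda\}$.

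**Remark 1.** For the hinge loss, (5) reads $e^{a(c)}=u(c+1)/v(c-1)$. This is the recursion that Uematsu and Lee (2017) derived for the jumps of an optimal step function.

## 3 Ranking with convex loss

### 3.1 Special case

We first consider scores proportional to $\Lambda$. They need not be optimal when (1) fails, but their risk obeys a universal bound.

**Theorem 2.** *For every loss, every pair $g_\pm$ and every $\theta>0$,*

$$R_l(\Lambda/(2\theta))\le M(\theta)R_0^*.$$

*Consequently $R_l^*\le C_lR_0^*$.*

*Proof.* Write $V^2$ and $U^2$ as probabilities for two independent instances from one category. This gives

$$\int V^2e^{\lambda}d\lambda=\int U^2e^{-\lambda}d\lambda=\iint\min\{g_+(x)g_-(z),\,g_-(x)g_+(z)\}\,dx\,dz=2R_0^*.$$

By the Cauchy–Schwarz inequality, $\int U(\lambda+2\theta b)V(\lambda)d\lambda\le2e^{\theta b}R_0^*$. Now use (2) with $\lambda=2\theta c$. $\square$

Theorem 4 will show that $C_l$ cannot be improved for any loss.

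### 3.2 General case

From now on an instance consists of $p$ attributes. Within each category they are independent, with a common positive density $\gamma_+$ or $\gamma_-$. We assume that $\log(\gamma_+/\gamma_-)$ has a continuous distribution and a finite third absolute moment in both categories.

The function $\psi(t)=\log\int\gamma_+^t\gamma_-^{1-t}$ is strictly convex on $[0,1]$ and vanishes at both ends. The means of $\Lambda$ in the two categories are $p\psi'(0)$ and $p\psi'(1)$. The *position* of a value $\lambda$ between them is the $t$ for which $\lambda=p\psi'(t)$. For an arbitrary fixed $\tau\in(0,1/2)$, let $I_p$ be the interval of values with position in $[\tau,1-\tau]$.

We use the theorem of Bahadur and Ranga Rao (1960) for non-lattice sums, in the uniform form of Petrov (1965). As $p\to\infty$, uniformly over $\lambda\in I_p$ with position $t$,

$$V(\lambda)\sim\frac{e^{p\psi(t)-t\lambda}}{t\sqrt{2\pi p\psi''(t)}},\qquad U(\lambda)\sim\frac{e^{p\psi(t)+(1-t)\lambda}}{(1-t)\sqrt{2\pi p\psi''(t)}}. \tag{6}$$

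The derivative of $p\psi(t)-t\lambda$ with respect to $\lambda$ is $-t$. Hence, uniformly also over bounded $s$,

$$\frac{V(\lambda+s)}{V(\lambda)}\sim e^{-ts},\qquad\frac{U(\lambda+s)}{U(\lambda)}\sim e^{(1-t)s},\qquad\frac{e^\lambda V(\lambda)}{U(\lambda)}\sim\frac{1-t}{t}. \tag{7}$$

For a regular loss, set $\kappa(1/2)=2\theta_*$. For $t\ne1/2$, define $\kappa(t)>0$ by

$$M(t\kappa)=M((1-t)\kappa)<\infty. \tag{8}$$

A solution must place the two arguments on opposite sides of $\theta_*$. In that range one side of (8) decreases in $\kappa$, the other increases, and they cross. Thus $\kappa(t)$ is unique and continuous for $t\ne1/2$. It lies between $\theta_*/t$ and $\theta_*/(1-t)$, so it is also continuous at $1/2$.

Let $\Gamma$ be the closed subgroup of $\mathbb R$ generated by the support of $\nu$. Either $\Gamma=\mathbb R$, or $\Gamma=\delta\mathbb Z$ for some $\delta>0$. The second case occurs exactly when $l$ is piecewise linear with all its kinks at integer multiples of one number.

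**Theorem 3.** *Let $l$ be regular. For each $p$, let $f_p=F_p(\Lambda)$ be any minimizer of $R_l$, with threshold function $a_p$. The following hold as $p\to\infty$.*

*(i) For each $h\in\Gamma$,*

$$a_p(c+h)-a_p(c)-\kappa(t)h\to0$$

*uniformly over $c$ with $a_p(c)\in I_p$, where $t$ is the position of $a_p(c)$.*

*(ii) If $\Gamma=\mathbb R$, then uniformly over bounded $s$ and over $\lambda\in I_p$ with position $t$,*

$$F_p(\lambda+s)-F_p(\lambda)-s/\kappa(t)\to0.$$

*(iii) For either form of $\Gamma$ and every $t\in(0,1)$,*

$$\frac{F_p(p\psi'(t))-F_p(p\psi'(1/2))}{p}\to\int_{1/2}^t\frac{\psi''(r)}{\kappa(r)}\,dr.$$

The proof is in the Appendix. The attribute distributions affect the local slope $1/\kappa(t)$ only through the position $t$. Even this dependence vanishes under (1).

**Corollary 1.** *For a regular loss, $\kappa$ is constant if and only if $l$ is differentiable and satisfies (1). In that case $1/\kappa=\alpha$.*

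*Proof.* Constancy of $\kappa$ means that $M(\theta)=M(\kappa-\theta)<\infty$ on $(0,\kappa)$. By uniqueness of Laplace transforms, this implies $w(-s)=e^{\kappa s}w(s)$ almost everywhere. The left side can jump only upward and the right side only downward. Thus $w$ is continuous and positive, and (1) holds.

Conversely, (1) gives $M(\theta)=M(1/\alpha-\theta)$ on $(0,1/\alpha)$. These values are finite near both ends, and hence throughout by convexity. $\square$

### 3.3 Ranking risk and support vector ranking

The local description in Theorem 3 determines both risks to first order.

**Theorem 4.** *The following hold as $p\to\infty$.*

*(i) For every loss, regular or not, $R_l^*/R_0^*\to C_l\in(0,\infty]$.*

*(ii) If $l$ is regular and $\Gamma=\mathbb R$, then every sequence of minimizers satisfies $R_0(f_p)/R_0^*\to1$.*

*(iii) If $l$ is regular and $\Gamma=\delta\mathbb Z$, then minimizers with values in $\delta\mathbb Z$ exist, and every sequence of them satisfies*

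$$\frac{R_0(f_p)}{R_0^*}\to\frac{\sinh(\theta_*\delta)}{\theta_*\delta}>1.$$

The proof is in the Appendix. Table 1 gives the constants for three common losses.

**Table 1:** Limiting quantities. For the hinge loss, the last column refers to integer-valued minimizers.

| $l(s)$ | $M(\theta)$ | $C_l$ | Slope $1/\kappa(t)$ | $\lim R_0(f_p)/R_0^*$ |
|---|---|---|---|---|
| $(1-s)_+$ | $e^\theta/\theta$ | $e$ | $(2t-1)/\operatorname{logit}t$ | $\sinh1\approx1.175$ |
| $(1-s)_+^2$ | $2e^\theta/\theta^2$ | $e^2/2$ | $(2t-1)/(2\operatorname{logit}t)$ | $1$ |
| $\log(1+e^{-s})$ | $\pi/\sin\pi\theta$ | $\pi$ | $1$ | $1$ |

**Remark 2.** For the hinge loss, $\kappa(1/2)=2$. Near position $1/2$, where almost all misranked pairs lie, the integer-valued RankSVM therefore looks locally like a shift of the RankBoost target $\Lambda/2$, rounded to an integer.

**Remark 3.** For any $\epsilon>0$, the loss $(1-s)_++\epsilon(\sqrt2-s)_+$ has $\Gamma=\mathbb R$. It is piecewise linear and has more singularities than the hinge loss. Nevertheless, the limiting excess error of 17.5% disappears.

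**Remark 4.** Adding a margin $\mu>0$ to the deviance multiplies $M(\theta)$ by $e^{\mu\theta}$. The slope at $t=1/2$ becomes $\pi/\{2\arctan(\pi/\mu)\}$. Since (1) now fails, the slope varies with $t$, so the margin changes the shape of the target as well as its scale.

## 4 Comments on related results

The closest work is Uematsu and Lee (2017). They showed that, among smooth losses satisfying a strict monotonicity condition, (1) characterizes when the optimal function of pairs is a difference of scores. Outside this class, the reduction to classification of pairs in Clémençon et al. (2008) does not yield the optimal scoring function. Theorem 3 describes that function in the limit, and Corollary 1 recovers (1) as a symmetry of $M$.

Gao and Zhou (2015) proved AUC consistency for differentiable calibrated losses and inconsistency for the hinge loss. They also showed that, for the hinge and squared hinge losses, $R_l^*$ can exceed the value obtained by minimizing separately for each pair. For the hinge loss that value is $2R_0^*$. Theorems 2 and 4 show that the supremum of the ratio of the two values is $e/2$.

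Menon and Williamson (2016) studied Bayes-optimal scorers through proper composite losses. Mao et al. (2024) proved a further negative result for the hinge loss, on transferring guarantees from classification to ranking. To our knowledge, the slope equation (8), the constant $C_l$ and the role of $\Gamma$ have not appeared before.

Several of our tools are borrowed. Decomposition of an energy into level sets is standard in total variation minimization (Chambolle 2005). Integrality of pairwise hinge minimizers is familiar from network flows (see Tatti 2017), and rounding with a random shift is a standard device. The threshold function resembles the hull function of Aubry–Mather theory, where minimizers are also compared with their translates (Mather 1982, Bangert 1988). The core of Theorem 3 is a nonlinear analogue of the theorem of Choquet and Deny (1960). Our use of nearly maximal points follows its classical proof in renewal theory (Feller 1971, Chapter XI).

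## 5 Illustration in the normal setting

Let the attributes be $N(1,1)$ in the positive category and $N(-1,1)$ in the negative category. If their average is $z$, then $\Lambda=2pz$. Also $\psi(t)=-2t(1-t)$, so the position is $t=(1+z)/2$ when $|z|<1$.

**Theorem 5.** *Let $l(s)=(1-s)_+^q$ with $q\ge1$. For every real $z$,*

$$\frac{F_p(2pz)-F_p(0)}{p}\to\frac{\operatorname{sgn}z}{q}\int_0^{\min(|z|,1)}\frac{r}{\operatorname{artanh}r}\,dr.$$

*For $q=1$, the number of steps of an integer-valued minimizer between the two category means is asymptotic to $14\zeta(3)p/\pi^2\approx1.705\,p$.*

*Proof.* Here $M(\theta)$ is proportional to $e^\theta/\theta^q$, so (8) gives $\kappa=2q\operatorname{artanh}(z)/z$. Theorem 3(iii) proves the limit for $|z|<1$.

Let $z\ge1$; the case $z\le-1$ is symmetric. Fix $\epsilon>0$, put $c_i=F_p(2p(1-\epsilon))+i$, and suppose that $c_{n+1}<F_p(2pz)$. For large $p$, the normal tails give $u(c_0)\ge e^{-p\epsilon^2}$ and $v(c_{n+1})\ge e^{-p(1+z)^2}$. Hence

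$$\sum_{i=1}^n\log\frac{u(c_{i+1})}{u(c_i)}\le p\epsilon^2,\qquad\sum_{i=1}^n\log\frac{v(c_{i-1})}{v(c_i)}\le p(1+z)^2.$$

For some $i$, both terms are at most three times their averages. Then (3) yields

$$(e^{3p\epsilon^2/n}-1)(e^{3p(1+z)^2/n}-1)\ge1.$$

This forces $n/p$ to be arbitrarily small when $\epsilon$ is small, which proves the limit for $z\ge1$.

By (3), an integer-valued minimizer skips no integer inside its range. The number of its steps between the means, divided by $p$, therefore tends to

$$\int_{-1}^1\frac{r\,dr}{\operatorname{artanh}r}=\int_0^\infty\frac{\tanh^2s}{s^2}\,ds=2\pi\sum_{k\ge1}\frac1{\pi^3(k-\frac12)^3}=\frac{14\zeta(3)}{\pi^2}.$$

The first equality uses $r=\tanh s$ and integration by parts. The second sums the residues at $s=i\pi(k-\frac12)$. $\square$

Thus the targets of the hinge and squared hinge losses have the same S-shaped limit, up to a factor of 2. On this scale they are flat beyond the category means, whereas the RankBoost target is linear everywhere.

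The univariate example of Uematsu and Lee (2017) is the case $p=1$. Their computed step functions have a central spacing of about $0.75$ in $z$ and an error ratio of $0.08906/0.07865\approx1.13$. The limiting formulas give a spacing of $1/p$ and a ratio of $1.175$.

## 6 Conclusion and discussion

With many independent attributes, the optimal ranking function of a regular loss is described by the transform $M$ and the group $\Gamma$. Equal values of $M$ give the local slope, and the minimum of $M$ gives the convex risk. The group determines whether ties can raise the ranking error to first order.

Theorems 1 and 2 hold for every distribution. The other results are limits at the population level, and we have not obtained rates. For losses with incommensurable kinks, the rate presumably depends on how well the ratio of the kinks can be approximated by rationals. Theorem 3 also leaves open lattice-valued log likelihood ratios, and exponentially growing losses that do not satisfy (1).

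## Appendix

### Proof of Theorem 3

We take $p$ large and usually drop the subscript. Constants do not depend on $p$ or on the minimizer. For type (B), put $m=\infty$.

Call $(c,\lambda)$ *matched* if $a(c-)\le\lambda\le a(c)$. For example, $(F(\lambda),\lambda)$ is matched. For a matched pair, $f\le c$ almost everywhere on $\{\Lambda<\lambda\}$, and

$$u(c-)\le U(\lambda),\qquad v(c)\le V(\lambda).$$

Exchanging the categories and negating $f$ gives a problem of the same kind, in which $(-c,-\lambda)$ is matched. We refer to this as reflection.

**Step 1: Comparison of the two tails.** There is a constant $K$ such that

$$U^KV\ \text{ is non-decreasing on }(-\infty,\max I_p]. \tag{9}$$

Since $dU=-e^\lambda dV$, it suffices to show that $e^{-\lambda}U\le KV$ on this half-line. For $\lambda\le p\psi'(0)$, we have $e^{-\lambda}U\le1$, and $V\ge1/3$ by the central limit theorem.

Otherwise $\lambda$ has a position $t\in(0,1-\tau]$. Let $Z=\Lambda-\lambda$ under the density proportional to $g_+^tg_-^{1-t}$. Then

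$$\frac{e^{-\lambda}U(\lambda)}{V(\lambda)}=\frac{E[e^{(1-t)Z};Z\le0]}{E[e^{-tZ};Z>0]}.$$

Here $Z$ is a centered sum of $p$ i.i.d. terms. Uniformly in $t\in[0,1]$, their third absolute moments are bounded and their variances are bounded away from zero. By the Berry–Esseen theorem, every unit interval has probability at most $C/\sqrt p$, and $P(0<Z\le L)\ge1/\sqrt p$ for a suitable constant $L$. The ratio is therefore at most $Ce^L/(1-e^{-\tau})$.

**Step 2: An integrable envelope.** We show that there are $C\ge1$ and $0\le\theta_0\le\theta_*\le\theta_1<\theta_{\max}$, with $\theta_0>0$ for type (A), such that $\Omega(b)=C\max(e^{\theta_0b},e^{\theta_1b})$ satisfies

$$u(c+b)\le\Omega(b)U(\lambda),\qquad v(c-b)\le\Omega(b)V(\lambda)\qquad(b<2m) \tag{10}$$

for all matched pairs with $\lambda\in I_p$. Regularity then gives $\int(1+|b|)\Omega\,d\nu<\infty$.

*Negative $b$.* For type (B), take $\theta_0=0$. For type (A), let $c'<c''<c$ and $u(c')>0$. By (9), $v(c')/v(c'')\le\{u(c'')/u(c')\}^K$. Together with (4), this gives

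$$\{u(c'')/u(c')\}^{K+1}\ge4^{(c''-c')/m-2}.$$

Letting $c''\uparrow c$ proves the bound on $u$, with $\theta_0=\min\{\theta_*,\ \log4/(m(K+1))\}$. Reflection gives the bound on $v$.

*A convolution inequality.* We next prove that

$$\bar v(c)\le C_1V(\lambda) \tag{11}$$

for matched pairs with $\lambda\in I_p$ in type (A), and with any $\lambda\le\max I_p$ in type (B). The case $U(\lambda)=0$ arises only in type (B), and it is trivial because then $V(\lambda)=1$.

Otherwise choose $s<\lambda$ with $U(s)=U(\lambda)/2$. By (9), $V(s)\le2^KV(\lambda)$. Let $S=\{\Lambda>s\}$ and $\eta=\theta_0/2$. In both types, $w(y-)\le Ce^{\eta(-y)_+}$ for all $y$. The bounds for negative $b$ give

$$E[e^{\eta(c-f(X))_+};X\notin S]\le CU(\lambda),\qquad E[e^{\eta(f(X')-c)_+};X'\in S]\le CV(\lambda). \tag{12}$$

In type (B), $\eta=0$ and (12) is immediate.

The right derivative of $R_l(f+\epsilon I_S)$ at $\epsilon=0$ is non-negative. Differentiation under the expectation is justified by the bound on $w$ and, in type (A), by (4). Thus

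$$E[w(D);X\in S,X'\notin S]\le E[w(D-);X\notin S,X'\in S]\le CU(\lambda)V(\lambda).$$

On $\{s<\Lambda(X)<\lambda\}$ we have $f(X)\le c$. The left side is therefore at least $\frac12U(\lambda)E[w(c-f(X'));X'\notin S]$. This bounds the part of $\bar v(c)=E[w(c-f(X'))]$ that comes from $X'\notin S$. The other part is bounded by (12), and (11) follows.

*Non-negative $b$, type (A).* By (11), $\nu[m/2,\infty)\,v(c-m/2)\le C_1V(\lambda)$. By (7), $\lambda'=a(c-m/2)$ is then within a constant of $\lambda$. Repeat the argument at the matched pair $(c-m/2,\lambda')$, with $\tau/2$ in place of $\tau$. Four applications give $v(c-2m)\le CV(\lambda)$.

*Non-negative $b$, type (B).* By (11), $\bar v(c')\le C_1v(c')$ for every $c'<c$; if $a(c')=-\infty$, this is trivial. Choose $\theta_1\in[\theta_*,\theta_{\max})$ and $0<b_0<b_1$ such that

$$\int_{[b_0,b_1]}e^{\theta_1b}\nu(db)>C_1.$$

Then (11) forces $v(c-b)\le e^{\theta_1b}V(\lambda)$ for some $b\in[b_0,b_1]$. Repeating this indefinitely from the new point, and using monotonicity, gives $v(c-b)\le e^{\theta_1(b+b_1)}V(\lambda)$ for all $b\ge0$.

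In both types, reflection bounds $P(f(X)<c+b)$. Continuity of $\Omega$ then gives the bound on $u$, which proves (10). Finitely many applications of (7) and (10), with $\tau/2$ in place of $\tau$, also give

$$a(c+h)-\lambda=O(1)\quad\text{for each fixed }h\in\mathbb R, \tag{13}$$

uniformly over matched pairs with $\lambda\in I_p$.

**Step 3: The limiting equation.** Suppose that (i) fails. Then there are $h\in\Gamma$ and, along a subsequence, points $c_p$ with $\lambda_p=a_p(c_p)\in I_p$ at which the difference in (i) stays away from zero. We may assume that the positions of $\lambda_p$ converge to some $t$.

By (13) and Helly's theorem, we may also assume that $a_p(c_p+c)-\lambda_p$ converges for every $c$ to a finite non-decreasing function $A(c)$, with $A(0)=0$. By (7) and (10),

$$e^{t\{A(c)-A(c-b)\}}\le\Omega(b),\qquad e^{(1-t)\{A(c+b)-A(c)\}}\le\Omega(b) \tag{14}$$

for all $c$ and all $b<2m$. In particular, $A(c+1)-A(c)$ is bounded. Dominated convergence in (5) gives, for every $c$,

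$$\frac1t\int e^{t\{A(c)-A(c-b)\}}\nu(db)=\frac1{1-t}\int e^{(1-t)\{A(c+b)-A(c)\}}\nu(db). \tag{15}$$

We will reach a contradiction by showing that $A(c+h)-A(c)=\kappa(t)h$ for all $c$ and all $h\in\Gamma$.

**Step 4: Only one slope is possible.** Let $k\ge0$, and suppose that $A(s)-ks$ has oscillation at most a fixed $C_0$ on intervals of arbitrarily large length. We claim that $k=\kappa(t)$.

*The case $t\ne1/2$.* Take such intervals with lengths $L_n\to\infty$ and midpoints $z_n$. Choose $s_n$ in the $n$th interval that maximizes

$$A(s)-ks-L_n^{-1/2}|s-z_n|$$

there to within $1/n$. Then $|s_n-z_n|\le(C_0+1)L_n^{1/2}$. Consequently $\limsup_n\{A(s_n+b)-A(s_n)\}\le kb$ for every real $b$.

Use (15) at $s_n$, with Fatou's lemma on the left and the reverse Fatou lemma on the right. The latter is justified by (14). We obtain

$$\hat\nu(tk)/t\le\hat\nu((1-t)k)/(1-t),$$

and the left side is finite by (14). Near minimizers of $A(s)-ks+L_n^{-1/2}|s-z_n|$ give the opposite inequality. The resulting equality excludes $k=0$ and reduces to (8).

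*The case $t=1/2$.* Now every linear function with $\hat\nu(k/2)<\infty$ solves (15), so we use minimality again. Fix an interval $J$ of length $L$, and let $A(J)$ be the increment of $A$ between its endpoints. We claim that

$$\iint I(s\in J,\ s+b\in J)\,e^{\{A(s+b)-A(s)\}/2}\,ds\,\nu(db)\le\tfrac12C_lA(J)+C, \tag{16}$$

with $C$ independent of $J$.

Write $c_p+J=[c,c+L]$. Put $\lambda^0=a(c)$, $\lambda^1=a(c+L)$ and $L'=(\lambda^1-\lambda^0)/(2\theta_*)$. Define

$$\tilde f=\begin{cases}f,&\Lambda\le\lambda^0,\\ c+(\Lambda-\lambda^0)/(2\theta_*),&\lambda^0<\Lambda\le\lambda^1,\\ f+L'-L,&\Lambda>\lambda^1.\end{cases}$$

Compare $R_l(f)\le R_l(\tilde f)$ through (2), after dividing by $U(\lambda_p)V(\lambda_p)$. Call $[c,c+L]$ the window of $f$ and $[c,c+L']$ the window of $\tilde f$. There are three kinds of pairs of levels $(s,s+b)$.

First, pairs wholly below or wholly above the window contribute the same finite amount to both risks.

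Second, consider pairs inside the window. By (7), their contribution for $f$ tends to the left side of (16). Their contribution for $\tilde f$ is at most $L'\hat\nu(\theta_*)+o(1)$, which tends to $\frac12C_lA(J)$.

Third, the remaining pairs straddle an endpoint of the window. Their contribution for $f$ is non-negative. For $\tilde f$, (7) shows that $u$ grows and $v$ decays at the exponential rate $\theta_*$ across the window, up to a factor $1+o(1)$. Since $\theta_0\le\theta_*\le\theta_1$, the function $\tilde f$ satisfies (10), with $2\Omega$ in place of $\Omega$, at both $(c,\lambda^0)$ and $(c+L',\lambda^1)$ once $p$ is large. Moreover, $\Omega(b')\Omega(b'')=C\,\Omega(b'+b'')$ when $b'$ and $b''$ have the same sign. For each $b$, the straddling values of $s$ have measure at most $2|b|$. These pairs therefore contribute at most a constant times $\int|b|\Omega\,d\nu$. This proves (16).

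Apply (16) to the intervals on which $A(s)-ks$ has oscillation at most $C_0$. On them, $A(J)=kL+O(1)$. For fixed $b$, the average of $A(s+b)-A(s)$ over $\{s:s\in J,\ s+b\in J\}$ tends to $kb$ as $L\to\infty$. Dividing by $L$ and using Jensen's inequality and Fatou's lemma gives

$$\hat\nu(k/2)\le kC_l/2.$$

Hence $k>0$ and $M(k/2)\le C_l$, so $k=2\theta_*$.

**Step 5: The increments are constant.** Fix a positive $h\in\Gamma$. The function $\Delta(c)=A(c+h)-A(c)$ is bounded. Let $\Delta^+$ and $\Delta^-$ be its supremum and infimum. Let $d$ be either of the non-negative functions $\Delta^+-\Delta$ and $\Delta-\Delta^-$.

Subtract (15) at $c$ from (15) at $c+h$ and apply the mean value theorem. This gives

$$\int\{k_-(c,b)d(c-b)+k_+(c,b)d(c+b)\}\nu(db)=d(c)\int\{k_-(c,b)+k_+(c,b)\}\nu(db).$$

Each coefficient $k_\pm$ lies between the values at $c$ and at $c+h$ of the corresponding integrand in (15). Thus $k_\pm\le\Omega$, and $k_\pm$ is bounded away from zero for bounded $b$, uniformly in $c$.

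Let $\sigma_B$ be the restriction of $\nu$ to $[-B,B]$ plus its mirror image. We obtain $\int d(c+b)\sigma_B(db)\le C_Bd(c)$ for all $c$. By iteration,

$$\int d(c+b)\,\sigma_B^{*j}(db)\le C_B^j\,d(c).$$

These convolution powers are concentrated on $\Gamma$. Every open interval $J$ that meets $\Gamma$ has positive measure under one of them. Hence there is a constant $C_J$ such that

$$\inf_{b\in J\cap\Gamma}d(c+b)\le C_J\,d(c)\quad\text{for all }c. \tag{17}$$

Take $d=\Delta^+-\Delta$ and a large integer $n$. Choose open intervals $J_0,\dots,J_n$ meeting $\Gamma$ such that all choices of $b_j\in J_j\cap\Gamma$ satisfy

$$b_{j+1}-b_j\ge h,\qquad|b_j-jh|\le1.$$

If $\Gamma=\delta\mathbb Z$, isolate the points $jh$. If $\Gamma=\mathbb R$, use short intervals around $j(h+1/(2n))$. Since $\inf d=0$, (17) provides points $s_j=c+b_j$ with $\sum_jd(s_j)\le1$. By monotonicity,

$$A(s_n)-A(s_0)\ge\sum_{j<n}\Delta(s_j)\ge n\Delta^+-1.$$

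Put $G(s)=A(s)-s\Delta^+/h$. The last display gives $G(s_n)-G(s_0)\ge-1-2\Delta^+/h$. The definition of $\Delta^+$ gives $G(s')\le G(s)+\Delta^+$ whenever $s\le s'$. On $[s_0,s_n]$ we therefore have

$$G(s_n)-\Delta^+\le G\le G(s_0)+\Delta^+,$$

so the oscillation of $G$ is bounded independently of $n$. Step 4 yields $\Delta^+=\kappa(t)h$.

For $d=\Delta-\Delta^-$, require instead that $0<b_{j+1}-b_j\le h$, using centers $j(h-1/(2n))$ when $\Gamma=\mathbb R$. Then $A(s_n)-A(s_0)\le n\Delta^-+1$. The function $G(s)=A(s)-s\Delta^-/h$ satisfies $G(s')\ge G(s)-\Delta^-$ for $s\le s'$. Its oscillation on $[s_0,s_n]$ is again bounded, so $\Delta^-=\kappa(t)h$. Thus $\Delta\equiv\kappa(t)h$, which proves (i).

**Step 6: Parts (ii) and (iii).** Let $\Gamma=\mathbb R$ and $c=F(\lambda)$. By (13), part (i) with a smaller $\tau$, and monotonicity,

$$a(c+h)-a(c)-\kappa(t)h\to0$$

uniformly over $\lambda\in I_p$ and bounded $h$. Since $a(c-\epsilon)<\lambda\le a(c)$ for every $\epsilon>0$, we have $a(c)-\lambda\to0$. Inverting gives (ii).

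For (iii), advance $c$ in steps of a fixed positive $h\in\Gamma$. By (i), each step advances $a(c)$ by $\kappa(r)h+o(1)$, where $r$ is the current position. By (13), the two end effects are bounded. The total change in $c$ is therefore $\int d\lambda/\kappa+o(p)$. Substituting $\lambda=p\psi'(r)$ completes the proof. $\square$

### Proof of Theorem 4

First let $l$ be regular, and let $f$ be a minimizer. Suppose that $\Gamma=\delta\mathbb Z$, and round $f$ to $\delta\lfloor f/\delta+\xi\rfloor$, with $\xi$ uniform on $[0,1]$. The rounded difference of two scores takes two adjacent lattice values and has mean $D$. Since $l$ is affine between these values, the expected risk is unchanged. Hence almost every $\xi$ gives a minimizer with values in $\delta\mathbb Z$.

For either form of $\Gamma$, fix a positive $h\in\Gamma$. For $i\in\mathbb Z$, put $\lambda_i=a(ih)$, $u_i=u(ih)$ and $v_i=v(ih)$. Define

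$$B_i=-\int_{\lambda_i}^{\lambda_{i+1}}U\,dV,\qquad T_i=\tfrac12(v_i-v_{i+1})(u_i+u_{i+1}),\qquad H_i=\int_{ih}^{(i+1)h}\bar u(c)v(c)\,dc.$$

Then $\sum B_i=R_0^*$, $\sum T_i=R_0(\lceil f/h\rceil)$ and $\sum H_i=R_l^*$. Also $B_i\le2T_i$. Since $f$ is non-decreasing in $\Lambda$, rounding only turns optimally ordered pairs into ties. Thus

$$R_0^*\le R_0(f)\le\sum_iT_i, \tag{18}$$

with equality on the right if $f$ takes values in $h\mathbb Z$.

Consider any sequence of indices for which the position of $\lambda_i$ tends to $1/2$. Theorem 3(i), (7) and Fatou's lemma give

$$\frac{B_i}{u_iv_i}\to\theta_*h,\qquad\frac{T_i}{u_iv_i}\to\sinh(\theta_*h),\qquad\liminf\frac{H_i}{u_iv_i}\ge h\hat\nu(\theta_*). \tag{19}$$

Fix a small $\epsilon>0$, and call $i$ central if $\lambda_i$ has a position within $\epsilon$ of $1/2$. We show that the other indices contribute $o(R_0^*)$ to $\sum T_i$, and hence to $\sum B_i$.

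Let $\chi(t)=2\psi(t)+(1-2t)\psi'(t)$. By strict convexity of $\psi$, the continuous function $\chi$ has its unique maximum on $[0,1]$ at $1/2$. By (6), $UV=\exp\{p\chi(t)+o(p)\}$ on $I_p$. Since $R_0^*\ge U(\lambda)V(\lambda)$ for every $\lambda$,

$$R_0^*\ge\exp\{p\chi(1/2)+o(p)\}.$$

By Theorem 3(i), there are $O(p)$ indices with $\lambda_i\in I_p$, and each has $T_i\le Cu_iv_i$. The non-central ones among them are therefore negligible. Indices with $\lambda_i>\max I_p$ contribute at most $V(\max I_p)$. By (13), those with $\lambda_i<\min I_p$ contribute at most $U(\min I_p+C)$. As $\tau\downarrow0$, the exponential rates of these two bounds tend to $\chi(1)$ and $\chi(0)$. Both are negligible for a small fixed $\tau$.

Letting $p\to\infty$ and then $\epsilon\downarrow0$, we conclude from (19) that

$$\frac{\sum_iT_i}{R_0^*}\to\frac{\sinh(\theta_*h)}{\theta_*h},\qquad\liminf\frac{R_l^*}{R_0^*}\ge\frac{\hat\nu(\theta_*)}{\theta_*}=C_l.$$

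Taking $h=\delta$ in (18) proves (iii). If $\Gamma=\mathbb R$, letting $h\downarrow0$ proves (ii). Together with Theorem 2, the second relation proves (i) for regular losses.

For a general loss, restrict $\nu$ to $[-B,B]$. For large $B$ this defines a loss $l_B\le l$ of type (A), so $\liminf R_l^*/R_0^*\ge C_{l_B}$. The corresponding transforms $M_B$ increase to $M$. If $\bar C=\lim_BC_{l_B}$ is finite, then the sets $\{M_B\le\bar C\}$ are nested, nonempty and compact in $(0,\infty)$. A common point satisfies $M\le\bar C$. Hence $C_{l_B}\uparrow C_l$ in all cases, and Theorem 2 completes the proof of (i). $\square$
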